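# LOSS OF √n-CONSISTENCY IN MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximum likelihood in mixture models with two coordinates. The first coordinate follows a mixture model that satisfies boundedness conditions and is ill-posed of degree $\beta>1/2$. The second follows a location mixture with a smooth log-concave error. When the second latent coordinate is zero, its second moment is estimated at the exact rate $n^{-2\beta/(4\beta+1)}$, and for Gumbel errors so is its mean. The sample moments are $\sqrt n$-consistent. For the second moment under normal errors and the mean under Gumbel errors, a lower bound with the same exponent holds at a product distribution where the sample moment is efficient. Its second factor has a smooth, positive, unbounded density with all moments finite. We deduce that the conditions on convex combinations in van de Geer's theorem on asymptotic normality cannot be reduced to conditions at the true distribution.

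## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a distribution $P$ with density $p_{F_0}=\int k(\cdot,y)\,dF_0(y)$, and let $\hat F_n$ maximize the likelihood over all mixing distributions. We estimate $\theta_0=\int a\,dF_0$ by $\hat\theta_n=\int a\,d\hat F_n$. Suppose that
$$A^*b(y):=E(b(X)\mid Y=y)=a(y)\quad\text{for all }y,\tag{1.1}$$
with $b\in L_2(P)$. Then $\bar\theta_n=\int b\,dP_n$, where $P_n$ is the empirical distribution, is unbiased and $\sqrt n$-consistent. One expects $\hat\theta_n$ to do at least as well.

Van de Geer (1997) proves that $\hat\theta_n$ is efficient under two kinds of assumptions. Her Condition 1 asks for consistency and for a log-likelihood ratio of order $o_{\mathbf P}(n^{-1/2})$. Her Conditions 2–4 concern the efficient influence curves and their directions at all combinations $\alpha F+(1-\alpha)F_0$, with $0\le\alpha<1$ and $F$ near $F_0$. She describes the requirement at $\alpha=0$ as natural, and suggests that maximum likelihood may select the best solution of (1.1) by itself. We show that without the requirements at $\alpha>0$, the estimator can lose a power of $n$.

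Here is a special case. Let $X=Y+(Z_1,Z_2)$, where the errors are independent, $Z_1$ is Laplace and $Z_2$ is Gumbel. Let $Y$ be uniform on $[0,1]\times\{0\}$, and maximize the likelihood over all distributions on $[0,1]\times\mathbf R$. Then the mean of the second coordinate is overestimated by an amount of exact order $n^{-4/9}$.

The informal reason is as follows. The estimator has many atoms along the line that carries $F_0$. Moving them up or down by distances of order $t$ fits noise in the second coordinate, and gains about $(nt^2)^{1/(2\beta+1)}$ in log-likelihood. The price of the extra variance is only $nt^4$, as in overfitted finite mixtures (Chen (1995)). The two balance at $t^2=n^{-2\beta/(4\beta+1)}$.

Earlier results on smooth functionals mostly point the other way. Efficiency under interval censoring is proved in Groeneboom and Wellner (1992) and Geskus and Groeneboom (1999). In univariate deconvolution, the plug-in mean equals the sample mean for normal errors and improves on it for uniform errors; see Groeneboom (2012). Jankowski (2014) finds non-normal limits for functionals of the Grenander estimator, but at rate $\sqrt n$. Zhang and Volgushev (2026) obtain the rate $\sqrt n$ for all moments in Gaussian and Poisson mixtures, when the parameter set is compact and $F_0$ has finite support. The suboptimal rates of Birgé and Massart (1993) come from a divergent entropy integral, which is not the cause here (Section 4). We know of no earlier example in which a moment loses a power of $n$ while Condition 1 holds.

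Section 2 gives the exact rate when $F_0$ lies on a line. Section 3 treats means and second moments, and carries the lower bound over to mixing distributions at which $\bar\theta_n$ is efficient. Section 4 returns to van de Geer's conditions, and Section 5 contains examples.

## 2. The exact rate

Let $Y=(S,W)\in\mathcal S\times\mathbf R$ and $X=(U,V)\in\mathcal U\times\mathbf R$, with
$$k(x,y)=k_1(u,s)\,\varphi(v-w),\qquad F_0=G_0\otimes H_0 .$$
The likelihood is maximized over all probability measures on $\mathcal S\times\mathbf R$. We assume that maximum likelihood estimators exist, and we assume the usual measurability of estimators and suprema.

We take $k_1(\cdot,s)$ to be a density with respect to the law $Q_0$ of $U$, so that $\int k_1(u,s)\,dG_0(s)=1$. For a signed measure $\nu$ on $\mathcal S$, put $K\nu=\int k_1(\cdot,s)\,d\nu(s)$. Let $\mathcal K$ be the class of all $K\nu$ with $\nu$ of total variation at most one. Let $\tilde G_n$ be the maximum likelihood estimator of $G_0$ based on $U_1,\dots,U_n$ alone, and put $\tilde p_n=K\tilde G_n$.

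The letters $c,C$ denote positive constants that may change from line to line. Fix $\beta>1/2$.

**Condition A** *(entropy). The kernel $k_1$ is bounded. For all $0<\delta\le1$ and all finitely supported probability measures $Q$, the $\delta$-entropy of $\mathcal K$ in $L_2(Q)$ is at most $C\delta^{-1/\beta}$.*

**Condition B** *(ill-posedness). For each $J\ge1$ there are $b_1,\dots,b_J\in L_2(Q_0)$ with the following properties. The functions $a_j(s)=\int k_1(u,s)b_j(u)\,dQ_0(u)$ are non-negative, the sets $\{a_j>0\}$ are disjoint, $\int a_j\,dG_0\ge c/J$, and*
$$\Big\|\sum_jx_jb_j\Big\|_{Q_0}^2\le CJ^{2\beta-1}\sum_jx_j^2,\qquad x\in\mathbf R^J .$$

**Condition C** *(fitted values). $\max_{i\le n}1/\tilde p_n(U_i)=O_{\mathbf P}(1)$.*

Condition C is automatic if $k_1$ is bounded away from zero. For the last condition, let $Z$ have density $\varphi$ and distribution function $\Phi$, and write $\bar\Phi=1-\Phi$ and $e_w(v)=\varphi(v-w)/\varphi(v)$.

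**Condition D** *(the second error). The density $\varphi$ is positive, log-concave and three times continuously differentiable, with its only mode at $0$. For each $q<\infty$ there is a $w_q>0$ such that*
$$E\sup_{|w|\le w_q}|\partial_w^je_w(Z)|^q<\infty,\qquad j=0,1,2,3 .$$

Define
$$\epsilon_n=n^{-2\beta/(4\beta+1)},\qquad \bar a(w)=(w^2\wedge1)\,\big(\Phi(w)\bar\Phi(w)\big)^{-1/4}.$$
We write $T_n\asymp_{\mathbf P}\epsilon_n$ if $\mathbf P(T_n>0)\to1$ and both $T_n/\epsilon_n$ and $\epsilon_n/T_n$ are $O_{\mathbf P}(1)$.

**Theorem 2.1.** *Assume Conditions A–D, and let $H_0=\delta_0$. If $c(w^2\wedge1)\le a(w)\le C\bar a(w)$, then*
$$\int a(w)\,d\hat F_n(s,w)\asymp_{\mathbf P}\epsilon_n .$$
*The lower bound also holds for the infimum of $\int a\,dF$ over all $F$ whose log-likelihood is within $1$ of the maximum.*

A log-concave density has exponentially small tails, so $a(w)=w^2$ is always allowed. The proof takes up the rest of this section.

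### 2.1. Preliminaries

Write $\epsilon=\epsilon_n$ and $N=n^{1/(4\beta+1)}$. Then
$$n\epsilon^2=N,\qquad n\epsilon=N^{2\beta+1},\qquad N\epsilon\to0,\qquad \epsilon\le n^{-1/3}.$$

The $V_i$ have density $\varphi$ and are independent of the $U_i$. Put $\kappa_i(s)=k_1(U_i,s)/\tilde p_n(U_i)$. The gradient characterization of $\tilde G_n$ (Lindsay (1983)) gives
$$\sum_i\kappa_i(s)\le n\quad\text{for all }s.\tag{2.1}$$
The log-likelihood ratio of $F$ against $\tilde G_n\otimes\delta_0$ is
$$L(F)=\sum_i\log\int\kappa_i(s)e_w(V_i)\,dF(s,w).$$

By Conditions A and C, it is enough to work on the event $\{\sup_{i,s}\kappa_i(s)\le C_0\}$, for an arbitrary fixed $C_0$. This event depends only on the $U_i$. Constants may depend on $C_0$, and expectations involving the $V_i$ are conditional on the $U_i$.

On Euclidean spaces we use the usual norm $|\cdot|$ and inner product, and we multiply vectors coordinatewise. Let $\mathcal M\subset\mathbf R^n$ be the closed convex hull of the vectors $\pm\kappa(s)$, and let $\mathcal M^j$ be the set of products of $j$ of its elements. Since $\int\kappa_i\,d\tilde G_n=1$, the vector of ones lies in $\mathcal M$. Hence $\mathcal M\subset\mathcal M^2\subset\mathcal M^4$. By Condition A, these sets have $\delta$-entropy at most $C\delta^{-1/\beta}$ in $L_2(Q)$, for every probability measure $Q$ on $\{1,\dots,n\}$.

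For a function $f$ on $\mathbf R$, write $Ef=Ef(Z)$, $\|f\|^2=Ef^2$, and
$$\mathbb G(g,f)=\sum_ig_i\,(f(V_i)-Ef),\qquad g\in\mathbf R^n .$$
Let $\sigma=-\varphi'/\varphi$, $I=E\sigma^2$ and $\xi_i=\sigma(V_i)$. The function $\sigma$ is non-decreasing, $E\sigma=0$, and $\sigma(Z)$ has all moments.

**Lemma 2.2.** *(i) With $T$ ranging over $\mathbf R$ and all half-lines,*
$$E\sup_{g\in\mathcal M^4,\,T}|\mathbb G(g,f1_T)|\le C\sqrt n\,\|f\| .$$
*(ii) For $0<t^2\le\epsilon$ and $N_t=(nt^2)^{1/(2\beta+1)}$,*
$$E\sup_{g\in t\mathcal M^2}\frac{|\langle g,\xi\rangle|}{|g|+\sqrt{N_t}}\le C\sqrt{N_t}.$$

*Proof.* (i) Symmetrize, and apply Dudley's entropy bound given the $V_i$, with $Q$ proportional to the weights $f^2(V_i)$. The indicators add only $C\log(2/\delta)$ to the entropy. The entropy integral converges because $\beta>1/2$.

(ii) Fix $r\ge\sqrt{N_t}$, and let $\hat r=\sup\{|g\xi|:g\in t\mathcal M^2,\ |g|\le r\}$. Since $t^2\sqrt n\le N_t$, part (i) gives
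$$E\hat r^2\le Ir^2+Ct^2\sqrt n\le Cr^2 .$$
Symmetrization, Dudley's bound and Hölder's inequality now yield
$$E\sup_{g\in t\mathcal M^2,\,|g|\le r}|\langle g,\xi\rangle|\le C\,E\big[(t|\xi|)^{\frac1{2\beta}}\hat r^{\,1-\frac1{2\beta}}\big]\le C\sqrt{N_t}\;r\,\big(\sqrt{N_t}/r\big)^{\frac1{2\beta}} .$$
Divide by $r$ and sum over $r=2^j\sqrt{N_t}$, $j\ge0$. □

Next we fix a penalty function. Since $2\beta/(4\beta+1)<1/2$, we can choose $p\in(1/4,1/2)$ with
$$\epsilon^{-(1-p)/p}=o(\sqrt n).\tag{2.2}$$
The functions $\Phi^{-p}$ and $\bar\Phi^{-p}$ are convex, because $\Phi$ and $\bar\Phi$ are log-concave. Evaluated at $Z$, they have a moment of order larger than $2$. By Condition D and Hölder's inequality, there is therefore a $w_0\in(0,1]$ such that
$$M=\max_{j\le3}\sup_{|w|\le w_0}|\partial_w^je_w|\quad\text{satisfies}\quad E\,(\Phi^{-p}+\bar\Phi^{-p})^2M^4<\infty .\tag{2.3}$$
In particular, both functions remain integrable after a shift by $\pm w_0$. By convexity their derivatives are integrable too. We may thus choose $c_\tau>0$ so that
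$$\tau=\Phi^{-p}+c_\tau\bar\Phi^{-p}\quad\text{satisfies}\quad E\tau'=0 .$$
As $\tau$ is convex, and $\tau''$ is bounded away from zero on some interval,
$$E\tau(Z+w)-E\tau=E[\tau(Z+w)-\tau(Z)-w\tau'(Z)]\ge c\,(w^2\wedge1).\tag{2.4}$$
We also have $\tau\ge1$ and $|\sigma|\le C\tau$. The latter follows from $\sigma(v)^{1/p}\bar\Phi(v)\le E|\sigma|^{1/p}$ for $v>0$, and the analogous bound for $v<0$.

For $|w|\le w_0$, write
$$e_w=1+w\sigma+w^2R_w .$$
Then $ER_w=0$, and $|R_w|$ and $|\partial_wR_w|$ are at most $M$. Writing $R_w=R_0+\int_0^w\partial_xR_x\,dx$ and applying Lemma 2.2(i), we get
$$\sup_{g\in\mathcal M^4,\,|w|\le w_0}|\mathbb G(g,fR_w)|=O_{\mathbf P}(\sqrt n)\tag{2.5}$$
for any non-random $f=f_n$ with $|f|\le CM$.

Finally, we need the standard rate for the first coordinate. With $Q_n$ the empirical distribution of the $U_i$,
$$\|\tilde p_n-1\|_{Q_0}^2+\int\log\tilde p_n\,dQ_n=O_{\mathbf P}(n^{-2\beta/(2\beta+1)}).\tag{2.6}$$
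To see this, put $f_G=\log((1+KG)/2)$. Boundedness gives $\int f_G\,dQ_0\le-c\|KG-1\|_{Q_0}^2$, and concavity gives $2\int f_{\tilde G_n}dQ_n\ge\int\log\tilde p_n\,dQ_n\ge0$.

The class $\{f_G\}$ is uniformly bounded, with uniform entropy integral at most $\mathcal J(\delta)=C\delta^{1-1/(2\beta)}$. By van der Vaart and Wellner (2011, Theorem 2.1), the expected supremum of $\sqrt n\,|\int f_G\,d(Q_n-Q_0)|$ over $\|f_G\|_{Q_0}\le\delta$ is at most $C\mathcal J(\delta)(1+\mathcal J(\delta)/(\delta^2\sqrt n))$. Peeling from $\delta=n^{-\beta/(2\beta+1)}$ gives (2.6).

### 2.2. The gain from leaving the line

**Lemma 2.3.** *There is a $c>0$ such that $\sup_FL(F)\ge cN$ with probability tending to one.*

*Proof.* Use Condition B with $J=\lceil N\rceil$. Since $\int a_j\,d(\tilde G_n-G_0)=\int b_j(\tilde p_n-1)\,dQ_0$, (2.6) gives
$$\sum_j\Big(\int a_j\,d(\tilde G_n-G_0)\Big)^2\le CJ^{2\beta-1}\|\tilde p_n-1\|_{Q_0}^2=o_{\mathbf P}(1/J).$$
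Moreover, at most $J/4$ of the sets $\{a_j>0\}$ have $\tilde G_n$-measure above $4/J$. So with probability tending to one, at least $J/2$ indices satisfy
$$\int a_j\,d\tilde G_n\ge c/J,\qquad \tilde G_n(a_j>0)\le4/J .$$
Keep only these indices. Let $G_j$ be the restriction of $\tilde G_n$ to $\{a_j>0\}$, and let $g_j=\int\kappa\,dG_j\in(4/J)\mathcal M$.

For $f=\sum x_jKG_j$, disjointness gives
$$\int f\sum_jx_jb_j\,dQ_0=\sum_jx_j^2\int a_j\,d\tilde G_n\ge c|x|^2/J .$$
By Cauchy–Schwarz and Condition B, $\|f\|_{Q_0}^2\ge cJ^{-2\beta-1}|x|^2$. Also $f\in4J^{-1/2}|x|\mathcal K$, so Condition A gives, uniformly in $x$,
$$\Big|\int f^2d(Q_n-Q_0)\Big|\le O_{\mathbf P}(n^{-1/2})\,|x|^2/J .$$
Now $J^{2\beta}=o(\sqrt n)$ and $\tilde p_n\le C$. Hence, with probability tending to one,
$$\Big|\sum_jx_jg_j\Big|^2\ge cnJ^{-2\beta-1}|x|^2\ge c|x|^2/\epsilon\quad\text{for all }x.\tag{2.7}$$

Let $\Pi$ be the orthogonal projection on the span of the $g_j$. It depends only on the $U_i$, and its rank lies between $J/2$ and $J$. The quadratic form $|\Pi\xi|^2$ has mean $I\operatorname{rank}\Pi$ and variance $O(J)$. So with probability tending to one,
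$$IN/4\le|\Pi\xi|^2\le2IN .$$
Write $\Pi\xi=\sum x_jg_j$. By (2.7), $|x|^2\le CN\epsilon\to0$.

Fix $0<\vartheta\le1$. Obtain $F$ from $\tilde G_n\otimes\delta_0$ by moving each $G_j$ to the level $w_j=\vartheta x_j$. Then
$$L(F)=\sum_i\log(1+m_i\xi_i+d_i),\qquad m=\vartheta\Pi\xi,\qquad d_i=\sum_jg_{ji}w_j^2R_{w_j}(V_i).$$
Since $\sum w_j^2/J\le C\vartheta^2\epsilon$, we have $m\in C\sqrt\epsilon\,\mathcal M$ and $|d_i|\le C\vartheta^2\epsilon M(V_i)$. The moment assumptions and $\epsilon\le n^{-1/3}$ give $\max_i|m_i\xi_i+d_i|=o_{\mathbf P}(1)$.

By (2.5), Lemma 2.2(i) and the law of large numbers,
$$\sum d_i=O_{\mathbf P}(\sqrt N),\qquad \sum m_i^2\xi_i^2=I|m|^2+O_{\mathbf P}(\sqrt N),\qquad\sum d_i^2\le(C+o_{\mathbf P}(1))\vartheta^4N .$$
Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we find
$$L(F)\ge\vartheta(1-2I\vartheta)|\Pi\xi|^2-C\vartheta^4N-o_{\mathbf P}(N).$$
Take $\vartheta$ small. □

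### 2.3. An upper bound for the likelihood

**Lemma 2.4.** *Fix $0<\eta\le1$, and put $\lambda=t^2=\eta\epsilon$. With probability tending to one, for all $F$ simultaneously,*
$$L(F)\le B_nN_t\Big(1+\frac1t\int(|w|\wedge1)\,dF\Big)-cn\int(\lambda\bar a(w)\wedge1)\,dF .$$
*Here $B_n$ is bounded in probability, uniformly in $n$ and $\eta$.*

*Proof.* We use the dual of the likelihood problem, as in Lindsay (1983). For any positive $r_1,\dots,r_n$, the inequality $\log z\le rz-1-\log r$ gives
$$L(F)\le\int(\Psi-n)\,dF-\sum_i\log r_i,\qquad\Psi(s,w)=\sum_ir_i\kappa_i(s)e_w(V_i).\tag{2.8}$$
Our $r_i$ will have two factors. One removes the fitted noise, and the other penalizes spread in $w$. In this proof the $O_{\mathbf P}$ terms may depend on $\eta$, but $c$ and $C$ do not. We allow $B_n$ to change by constant factors.

*Step 1: the first factor.* Let $m$ maximize $\langle g,\xi\rangle-I|g|^2/2$ over $g\in t\mathcal M$. The first order condition gives
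$$t\,|\langle\kappa(s),\xi-Im\rangle|\le\langle m,\xi\rangle-I|m|^2\quad\text{for all }s .$$
In particular $I|m|^2\le\langle m,\xi\rangle$. Apply Lemma 2.2(ii), first to $m$ and then to $\kappa(s)m$. We obtain $B_n\ge1$, bounded in probability as stated, with
$$|m|^2+\langle m,\xi\rangle+t\sup_s|\langle\kappa(s),\xi-Im\rangle|+\sup_s|\langle\kappa(s)m,\xi\rangle|\le B_nN_t .\tag{2.9}$$
Because $N^2/\epsilon=nN\epsilon=o(n)$, we have $N_t/t=o(\sqrt n)$. Thus (2.9) and Lemma 2.2(i) also give
$$\sup_s|\langle\kappa(s),m\rangle|=O_{\mathbf P}(\sqrt n).\tag{2.10}$$

*Step 2: the second factor.* Put
$$\mu(f)=E(1-e^{-\lambda\tau})f,\qquad\mu_w=\mu(e_w),\qquad\rho=\frac{e^{-\lambda\tau}}{1-\mu_0}.$$
For large $n$ we have $\rho\le2$ and $|\rho-1|\le C\lambda\tau$. Also $E\rho e_w=1-(\mu_w-\mu_0)/(1-\mu_0)$. From $z-z^2/2\le1-e^{-z}\le z$, (2.3) and (2.4),
$$E\rho e_w\le1-c\lambda w^2+C\lambda^2,\qquad|w|\le w_0 .\tag{2.11}$$

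For $|w|\ge w_0$, apply Fatou's lemma along subsequences of $w$ that converge in $[-\infty,\infty]$. Since $\tau(\pm\infty)=\infty$, (2.4) shows that
$$\liminf_{\lambda\downarrow0}\ \inf_{|w|\ge w_0}\mu_w/\lambda>E\tau .$$
On the other hand, $\mu_0\le\lambda E\tau$. Thus $\mu_w\ge(1+c)\mu_0$ for large $n$. Furthermore, $\tau(Z+w)\ge c\bar a(w)$ whenever $Z$ has the sign of $w$. Therefore
$$E\rho e_w\le1-c\mu_w,\qquad\mu_w\ge c\,(\lambda\bar a(w)\wedge1),\qquad|w|\ge w_0 .\tag{2.12}$$

*Step 3: the weights.* Take
$$r_i=(1-m_i\xi_i)\,\rho(V_i).$$
With probability tending to one, $\max_i|m_i\xi_i|\le1/2$. Then the $r_i$ are positive, and
$$-\sum_i\log r_i\le\langle m,\xi\rangle+\sum_im_i^2\xi_i^2+\lambda\sum_i\tau(V_i)-n\mu_0 .$$
By Lemma 2.2(i), $\sum m_i^2\xi_i^2=I|m|^2+O_{\mathbf P}(\lambda\sqrt n)$. The last two terms together are at most $Cn\lambda^2+O_{\mathbf P}(\lambda\sqrt n)$. Since $n\lambda^2\le N_t$ and $\lambda\sqrt n=o(N_t)$, (2.9) gives, with probability tending to one,
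$$-\sum_i\log r_i\le B_nN_t .\tag{2.13}$$
By (2.1),
$$\Psi(s,w)\le nE\rho e_w+\mathbb G(\kappa(s),\rho e_w)-\sum_i\kappa_i(s)m_i(\sigma\rho e_w)(V_i).\tag{2.14}$$

*Step 4: the range $|w|\le w_0$.* All estimates in this step are uniform in $s$ and $w$. Write
$$\rho e_w=1+w\sigma+(\rho-1)(1+w\sigma)+w^2\rho R_w .$$
Lemma 2.2(i), (2.3) and (2.5) give
$$\mathbb G(\kappa(s),\rho e_w)=w\langle\kappa(s),\xi\rangle+O_{\mathbf P}(\sqrt n)(\lambda+w^2).$$

Similarly, $\sigma\rho e_w=\sigma+wI+h_w$, where
$$h_w=\sigma(\rho-1)+w(\sigma^2\rho-I)+w^2\sigma\rho R_w .$$
Here $|Eh_w|\le C(\lambda+w^2)$ and $|\mathbb G(\kappa(s)m,h_w)|\le O_{\mathbf P}(t\sqrt n)(\lambda+|w|)$. By (2.10) and $t|w|\le\lambda+w^2$, the last sum in (2.14) therefore equals
$$\langle\kappa(s)m,\xi\rangle+wI\langle\kappa(s),m\rangle+O_{\mathbf P}(\sqrt n)(\lambda+w^2).$$

Insert these two expansions in (2.14), and use (2.9), (2.11) and $\sqrt n=o(n\lambda)$. With probability tending to one,
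$$\Psi(s,w)-n\le B_nN_t(1+|w|/t)-cn\lambda w^2,\qquad|w|\le w_0 .\tag{2.15}$$

*Step 5: the range $|w|>w_0$.* We claim that for $f=\rho$ and for $f=\sigma\rho$,
$$\sup_{g\in\mathcal M^2}\ \sup_w\ \frac{|\mathbb G(g,fe_w)|}{\mu(e_w)}=o_{\mathbf P}(n).\tag{2.16}$$
By log-concavity, $e_w$ is monotone. It is therefore a non-negative mixture of indicators $1_T$, with $T$ a half-line or $\mathbf R$. Both $\mathbb G(g,f\,\cdot)$ and $\mu$ are linear, so it suffices to prove (2.16) with these indicators in place of $e_w$.

Consider right half-lines, including $\mathbf R$; left half-lines are treated in the same way. If $2^{-j-1}<\mathbf P(Z\in T)\le2^{-j}$, then $T\subset T_j=\{\bar\Phi\le2^{-j}\}$. On $T_j$ we have $\tau\ge c_\tau2^{jp}$. Hence
$$\mu(1_T)\ge c2^{-j}(1\wedge\lambda2^{jp}),\qquad\|f1_{T_j}\|\le C2^{-jp}\exp(-c_\tau\lambda2^{jp}).$$
The second bound uses Hölder's inequality and $p<1/2$. Apply Lemma 2.2(i) to each $f1_{T_j}$. The expected supremum is at most
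$$C\sqrt n\sum_{j\ge0}\frac{2^{j(1-p)}\exp(-c_\tau\lambda2^{jp})}{1\wedge\lambda2^{jp}}\le C\sqrt n\,\lambda^{-(1-p)/p}.$$
This is $o(n)$ by (2.2), which proves (2.16).

Next, $|\sigma|\le C\tau$ and $ze^{-z}\le1-e^{-z}$ give $|E\sigma\rho e_w|\le C\mu_w/\lambda$. So by (2.10),
$$|\langle\kappa(s),m\rangle\,E\sigma\rho e_w|\le O_{\mathbf P}(\sqrt n/\lambda)\,\mu_w=o_{\mathbf P}(n)\,\mu_w .$$
Together with (2.12), (2.14) and (2.16), this shows that with probability tending to one,
$$\Psi(s,w)-n\le-cn\mu_w\le-cn(\lambda\bar a(w)\wedge1),\qquad|w|>w_0 .\tag{2.17}$$

Since $\bar a(w)\le Cw^2$ for $|w|\le w_0$, the lemma follows from (2.8), (2.13), (2.15) and (2.17). □

### 2.4. Proof of Theorem 2.1

Put $\omega_i(y)=k(X_i,y)/(np_{\hat F_n}(X_i))$. The gradient characterization of $\hat F_n$ reads
$$\sum_i\omega_i(y)\le1\ \text{ for all }y,\quad\text{with equality }\hat F_n\text{-a.e.}\tag{2.18}$$
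Since $\varphi$ is strictly monotone on each side of $0$, it follows that $\min V_i\le w\le\max V_i$, $\hat F_n$-a.e. With probability tending to one, $\bar a\le(n\log n)^{1/4}\le1/\epsilon$ on this interval.

Let $\Xi_n=\int\bar a\,d\hat F_n/\epsilon$. Lemma 2.4 with $\eta=1$ gives
$$0\le L(\hat F_n)\le B_nN(1+\sqrt{\Xi_n})-cN\Xi_n .\tag{2.19}$$
So $\Xi_n=O_{\mathbf P}(1)$, which is the upper bound.

For the lower bound, take any $\eta\in(0,1]$. By Lemma 2.4, every $F$ with $\int(w^2\wedge1)\,dF\le\eta\epsilon$ has
$$L(F)\le2B_n\eta^{1/(2\beta+1)}N .$$
By Lemma 2.3, every $F$ within $1$ of the maximum has $L(F)\ge cN-1$. The upper limit, as $n\to\infty$, of the probability that some $F$ satisfies both tends to zero as $\eta\downarrow0$. □

## 3. Means and second moments

We now specialize to two errors. Let $\gamma_E$ be Euler's constant. The table gives the functional $a$, the solution $b$ of (1.1), and two auxiliary functions.

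| | $\varphi(v)$ | $a$ | $b$ | $a_0(w)$ | $b_0(v)$ |
|---|---|---|---|---|---|
| normal case | $(2\pi)^{-1/2}e^{-v^2/2}$ | $w^2$ | $v^2-1$ | $w^2$ | $v^2-1$ |
| Gumbel case | $\exp(-v-e^{-v})$ | $w$ | $v-\gamma_E$ | $e^{-w}-1+w$ | $e^{-v}-1+v-\gamma_E$ |

Condition D holds in both cases. For the Gumbel density, note that $e_w(v)=\exp(w-(e^w-1)e^{-v})$ and that $e^{-Z}$ is standard exponential. In both cases $Eb_0=0$, and $a_0$ satisfies the assumption of Theorem 2.1.

The next lemma shows that the contributions of different atoms to $\hat\theta_n-\bar\theta_n$ cannot cancel. In the normal case it amounts to the classical first and second order conditions at the support points; see Lindsay (1995).

**Lemma 3.1.** *Let $\Delta(y)=a(w)-\sum_i\omega_i(y)b(V_i)$. In both cases, $\hat\theta_n-\bar\theta_n=\int\Delta\,d\hat F_n$. For $\hat F_n$-almost all $y$ and all $z\in\mathbf R$,*
$$0\le\Delta(y)=a_0(w-z)-\sum_i\omega_i(y)\,b_0(V_i-z).\tag{3.1}$$

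*Proof.* The first assertion follows from $\int\omega_i\,d\hat F_n=1/n$. Fix a $y=(s,w)$ with equality in (2.18). The $\omega_i=\omega_i(y)$ sum to one, and $w$ maximizes $\sum_i\omega_i(s,\cdot)$.

In the normal case, this gives $\sum\omega_iV_i=w$ and $\sum\omega_i(V_i-w)^2\le1$. For every $z$, the right-hand side of (3.1) equals $1-\sum\omega_i(V_i-w)^2$.

In the Gumbel case, put $E_i=e^{w-V_i}$. The first order condition is $\sum\omega_iE_i=1$, which gives the identity in (3.1). Applying (2.18) at $(s,w+\log(1+r))$ gives $\sum\omega_ie^{-rE_i}\le1/(1+r)$ for $r>0$. By Frullani's formula,
$$\Delta(y)-\gamma_E=\sum_i\omega_i\log E_i=\int_0^\infty\Big(e^{-r}-\sum_i\omega_ie^{-rE_i}\Big)\frac{dr}r\ge\int_0^\infty\Big(e^{-r}-\frac1{1+r}\Big)\frac{dr}r=-\gamma_E .\qquad\square$$

**Corollary 3.2.** *Assume Conditions A–C, and let $H_0=\delta_0$. In both cases, $\hat\theta_n-\theta_0\asymp_{\mathbf P}\epsilon_n$.*

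*Proof.* Take $z=0$ in (3.1). Then $\hat\theta_n-\theta_0=\int a_0\,d\hat F_n+O_{\mathbf P}(n^{-1/2})$, and Theorem 2.1 applies. □

The loss does not require a degenerate $H_0$. Suppose that $H_0$ has a Lebesgue density and a finite fourth moment. Then $\bar\theta_n$ is efficient, for the following reason.

The directions $h(w)$, bounded and centered, give the scores $E(h(W)\mid V)$. If a centered, square integrable $f(V)$ is orthogonal to all of them, then $\int f(v)\varphi(v-w)\,dv=0$ on a set of $w$ of positive Lebesgue measure. Both location families are exponential families, so $f=0$ by uniqueness of Laplace transforms. Thus the gradient $b-\theta_0$ lies in the closure of the set of scores, and it is the canonical gradient.

Define
$$H_*=\sum_{l\ge1}\pi_l\,\mathcal N\big(2^l,\exp(-2^{l+1})\big),\qquad\pi_l\propto e^{-l^2}.$$
This distribution has all moments. Its density is positive and infinitely differentiable, but unbounded.

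**Theorem 3.3.** *Assume Conditions A–C. Let $H_0=\alpha H_*+(1-\alpha)H$, where $0<\alpha\le1$ and $H$ has compact support. In both cases, for every $\gamma>2\beta/(4\beta+1)$,*
$$\mathbf P(\hat\theta_n-\bar\theta_n>n^{-\gamma})\to1\qquad\text{and}\qquad\mathbf P(\hat\theta_n-\theta_0>n^{-\gamma})\to1 .$$

*Proof.* We isolate one component of $H_*$ and apply Theorem 2.1 to it.

Choose $l$ so that $z=2^l\in[\log^2n,2\log^2n)$. Then $\pi_l=n^{-o(1)}$. Let $\mathcal I$ be the set of $i$ for which $W_i$ is drawn from the $l$th component of $H_*$. Its size is $n'=(1+o_{\mathbf P}(1))n\alpha\pi_l$.

In both cases $\varphi(v)\le Ce^{-|v|}$. So with probability tending to one,
$$|V_i-z|\le0.01z\ \ (i\in\mathcal I),\qquad|V_i-z|\ge0.49z\ \ (i\notin\mathcal I).$$
We work on this event.

Integrating $\omega_i(s,V_i)\le1$ with respect to $G_0$ gives $np_{\hat F_n}(X_i)\ge\varphi(0)$. Hence
$$\omega_i(y)\le C\varphi(V_i-w)\le Ce^{-|V_i-w|}.\tag{3.2}$$
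By (2.18), $\hat F_n$-almost every $w$ lies within $\log(Cn)\le0.01z$ of some $V_i$. So $\hat F_n$ is carried by $\mathcal Y_z=\{|w-z|\le0.02z\}$ together with $\{|w-z|\ge0.48z\}$.

Let $q_i=n\int_{\mathcal Y_z}\omega_i\,d\hat F_n$ be the posterior probability of $\mathcal Y_z$ given $X_i$. By (3.2),
$$|q_i-1\{i\in\mathcal I\}|\le\zeta_n:=Cne^{-0.47z}.$$
This is smaller than any power of $n$. By (2.18), $\hat F_n(\mathcal Y_z)=\sum q_i/n=n'/n+O(\zeta_n)$.

Let $F_z=\hat F_n(\cdot\mid\mathcal Y_z)$. For an arbitrary probability measure $F$, replace the part of $\hat F_n$ on $\mathcal Y_z$ by $\hat F_n(\mathcal Y_z)F$. The likelihood cannot increase, so
$$\sum_{i\in\mathcal I}\log\frac{p_F(X_i)}{p_{F_z}(X_i)}+n\log(1-\zeta_n)\le0 .$$
Thus $F_z$ is within $1$ of the maximal log-likelihood of the subsample $\mathcal I$.

Given $\mathcal I$, the law of $(U_i,V_i-z)_{i\in\mathcal I}$ is within $Cne^{-z}$, in total variation, of the law of a sample with $H_0=\delta_0$. Theorem 2.1 and Chebyshev's inequality therefore give
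$$\frac{\epsilon_{n'}}{\int a_0(w-z)\,dF_z}=O_{\mathbf P}(1),\qquad\sum_{i\in\mathcal I}b_0(V_i-z)=O_{\mathbf P}(\sqrt{n'}).\tag{3.3}$$

By Lemma 3.1,
$$\hat\theta_n-\bar\theta_n\ge\int_{\mathcal Y_z}\Delta\,d\hat F_n=\hat F_n(\mathcal Y_z)\int a_0(w-z)\,dF_z-\frac1n\sum_iq_ib_0(V_i-z).$$
We may replace $q_i$ by $1\{i\in\mathcal I\}$ here, at a cost smaller than any power of $n$. For $i\in\mathcal I$, this follows from $|b_0(V_i-z)|\le Ce^{0.01z}$. For $i\notin\mathcal I$ and $y\in\mathcal Y_z$, it follows from (3.2) and
$$\varphi(V_i-w)\,|b_0(V_i-z)|\le Ce^{|w-z|}e^{-|V_i-w|/2}\le Ce^{-z/5}.$$

Since $\sqrt{n'}=o(n'\epsilon_{n'})$, (3.3) now shows that $\hat\theta_n-\bar\theta_n$ is, in probability, at least of order
$$(n'/n)\,\epsilon_{n'}=n^{-2\beta/(4\beta+1)-o_{\mathbf P}(1)} .$$
This proves the first assertion. The second follows because $\bar\theta_n-\theta_0=O_{\mathbf P}(n^{-1/2})$. □

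Along subsequences, this behaviour is typical in the sense of category. Let $\mathcal D$ be the set of probability densities on $\mathbf R$ with finite fourth moment, with the complete metric $\int(1+w^4)|f-\tilde f|\,dw$.

**Corollary 3.4.** *Assume Conditions A–C. In both cases, there is a dense $G_\delta$ subset of $\mathcal D$ such that, whenever the density of $H_0$ belongs to it,*
$$\limsup_{n\to\infty}\mathbf P(\hat\theta_n-\theta_0>n^{-\gamma})=1\quad\text{for all }\gamma>2\beta/(4\beta+1).$$

*Proof.* Consider the densities for which $\mathbf P(\hat\theta_n-\bar\theta_n>n^{-\gamma})>1-1/j$ for some $n\ge j$. This set is open, because the law of a sample of fixed size depends continuously on $H_0$ in total variation. It is dense by Theorem 3.3. Intersect these sets over $j$ and over the rational $\gamma\in(2\beta/(4\beta+1),1/2)$. Baire's theorem and $\bar\theta_n-\theta_0=O_{\mathbf P}(n^{-1/2})$ complete the proof. □

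## 4. Comments on the conditions for asymptotic normality

In this section, Conditions 1–4 are those of van de Geer (1997).

### 4.1. On Conditions 2–4

**Proposition 4.1.** *For every $\gamma\in(1/2,1)$ there are a mixture model, a distribution $F_0$ and a bounded function $a$ such that:*

1. *Condition 1 holds, with a log-likelihood ratio of order $O_{\mathbf P}(n^{-\gamma})$;*
2. *Conditions 2–4 hold for $\alpha=0$;*
3. *(1.1) has a bounded solution;*
4. *$\hat\theta_n$ is not $\sqrt n$-consistent.*

*Proof.* Take the model of Example 5.1 below, with $2\beta/(2\beta+1)\ge\gamma$, normal $\varphi$ and $H_0=\delta_0$. By (2.19), $L(\hat F_n)=O_{\mathbf P}(N)$. Together with (2.6), this gives
$$0\le\int\log\frac{2p_{\hat F_n}}{p_{\hat F_n}+p_{F_0}}\,dP_n\le\frac12\int\log\frac{p_{\hat F_n}}{p_{F_0}}\,dP_n=O_{\mathbf P}(n^{-2\beta/(2\beta+1)}).$$

The functions $k(\cdot,y)$ form a bounded Glivenko–Cantelli class, and hence so do their mixtures. The same is then true of the bounded functions
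$$f_F=2p_F/(p_F+p_{F_0}),$$
which are Lipschitz in $p_F$ on each set $\{p_{F_0}\ge\delta\}$. Now $\log f_F\le f_F-1$ gives
$$0\le\int\log f_{\hat F_n}\,dP_n\le\int f_{\hat F_n}\,d(P_n-P)-\frac12\int\frac{(p_{\hat F_n}-p_{F_0})^2}{p_{\hat F_n}+p_{F_0}} .\tag{4.1}$$
So $p_{\hat F_n}$ is Hellinger consistent.

Choose a bounded, centered $h(s)$ for which $b_h(u)=E(h(S)\mid U=u)$ is not zero, and put $a_h=A^*b_h$. Let
$$a_\pm(s,w)=a_h(s)\pm(1-e^{-w^2/4}).$$
Then (1.1) is solved by the bounded functions $b_h(u)\pm(1-\sqrt2e^{-v^2/2})$. In particular, both plug-in estimators are consistent.

Since $a_\pm=a_h$, $F_0$-a.s., both functionals have the efficient influence curve $b_h$ at $F_0$. This curve is bounded and non-zero, and its direction $h$ is bounded. So Conditions 2–4 hold for $\alpha=0$.

The two functionals have the same true value. By Theorem 2.1, their plug-in estimators differ by $\asymp_{\mathbf P}\epsilon_n$. At least one of the estimators is therefore not $\sqrt n$-consistent. □

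### 4.2. On the rate in Condition 1

In Example 5.1, the rate required in Condition 1 also holds at the distributions of Theorem 3.3. There, the entropy bound of Condition A is valid in the supremum norm, with $\beta\ge2$.

Fix a large integer $j$. Expand $p_F(u,v)$ in $v$, to order $j$, around the points of a grid of mesh $\delta^{1/j}$ in $\{|v|\le\delta^{-1/j}\}$. The coefficients belong to $C\mathcal K$. On this range, $\{p_F\}$ therefore has supremum norm $\delta$-entropy at most $C\delta^{-2/j-1/\beta}$.

The function $f_F$ takes values in $[0,2]$ and increases in $p_F$, with derivative at most $2/p_{F_0}$. Since $V$ has all moments, we obtain brackets for $\{f_F\}$ of squared $L_2(P)$-size $C\delta^{1-1/j}$. For large $j$ the bracketing entropy integral converges, so $\{f_F\}$ is a Donsker class (Ossiander (1987)).

By asymptotic equicontinuity, (4.1) now gives $\int\log f_{\hat F_n}dP_n=o_{\mathbf P}(n^{-1/2})$.

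### 4.3. Limits of the results

Theorem 3.3 is only a lower bound. We have not shown that $2\beta/(4\beta+1)$ is the worst exponent over all $F_0$. Conditions A and B require polynomial ill-posedness, so the results say nothing about a normal error in both coordinates.

## 5. Examples

We verify Conditions A–C for three choices of the first coordinate. In each, the likelihood vectors together with zero form a compact set, so the maximum likelihood estimators exist (Lindsay (1983)). Let $\chi\ge0$ be a non-zero smooth function with support in $(0,1)$, and put $\chi_j(s)=\chi(Js-j+1)$.

### Example 5.1: convolution

Let $G_0$ be uniform on $\mathcal S=[0,1]$. Let $U=S+Z_1$, where $Z_1$ is the sum of $r$ independent standard Laplace variables, with density $\psi$. Since $|\psi'|\le\psi$, we have $e^{-1}\le k_1\le e$. So Condition C holds.

The density satisfies $(1-d^2/du^2)^r\psi=\delta_0$, and its derivative of order $2r-1$ has bounded variation. By Birman and Solomjak (1967), the functions $\psi*\nu$, with $\nu$ of total variation at most one, have supremum norm entropy $O(\delta^{-1/(2r)})$ on $[0,1]$. Outside $[0,1]$, the class $\mathcal K$ is a bounded subset of a space of dimension $2r$. So Condition A holds with $\beta=2r$.

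For Condition B, take $b_j=(1-d^2/du^2)^r\chi_j$. Then $a_j=\chi_j$, the $b_j$ have disjoint supports, and $\|b_j\|_{Q_0}^2\le CJ^{4r-1}$.

The rate is
$$\epsilon_n=n^{-4r/(8r+1)} .$$
For $r=1$ this is the rate $n^{-4/9}$ of the Introduction. For $r=3$, the density $\psi(v)=(3+3|v|+v^2)e^{-|v|}/16$ itself satisfies Condition D. The loss thus occurs even with identically distributed errors in the two coordinates: the second moment then has the exact rate $n^{-12/25}$.

### Example 5.2: interval censoring, case I, with a noisy marker

Let $S$ be uniform on $[0,1]$, let $T$ be independent of $S$ and uniform on $[1/4,3/4]$, and let $U=(T,D)$ with $D=1\{S\le T\}$. Then
$$k_1((t,d),s)=\frac{d\,1\{s\le t\}}t+\frac{(1-d)\,1\{s>t\}}{1-t}\le4 .$$
Uniformly bounded monotone functions have entropy $O(1/\delta)$, uniformly in $Q$ (van der Vaart and Wellner (1996), Theorem 2.7.5). So Condition A holds with $\beta=1$. Condition B holds with $a_j(s)=\chi_j(2s-1/2)$ and $b_j(t,d)=-d\,a_j'(t)/2$.

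For Condition C, order the observations by $T$, and let $\Sigma_j$ be the sum of the first $j$ indicators. If $D_i=1$, the max-min formula for isotonic regression gives
$$\tilde G_n(T_i)\ge\min_{j\le n}(\Sigma_j\vee1)/j .$$
The $\Sigma_j$ stochastically dominate the partial sums of independent Bernoulli$(1/4)$ variables. By the strong law, the minimum stays away from zero in probability. The case $D_i=0$ is symmetric.

Here $\epsilon_n=n^{-2/5}$. For comparison, when a continuous marker is observed without error, the maximum likelihood estimator is in general inconsistent (Maathuis and Wellner (2008)).

### Example 5.3: convolution on the circle

Let $1/2<\beta<3/2$. Let $S$ be uniform on $\mathbf R/\mathbf Z$, and let $U=S+Z_1$ modulo $1$, where $Z_1$ has density
$$\psi(u)=1+c\sum_{j\ge1}j^{-\beta}\cos(2\pi ju+j\log j).$$
This Hardy–Littlewood series is Hölder continuous of order $\beta-1/2$ (Zygmund (1959), Chapter V, Section 4). For small $c$ we have $1/2\le\psi\le3/2$, so Condition C holds.

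The translates of $\pm\psi$ have covering numbers $O(\delta^{-d})$, with $d=2/(2\beta-1)$. By Ball and Pajor (1990), their convex hull has entropy $O(\delta^{-2d/(d+2)})=O(\delta^{-1/\beta})$. This is Condition A.

Take $a_j=\chi_j$, and obtain $b_j$ by deconvolution. The Fourier coefficients of $\psi$ have modulus of exact order $(1+|j|)^{-\beta}$. So $\|\sum x_jb_j\|_{Q_0}$ is bounded by a multiple of the Sobolev norm of order $\beta$ of $\sum x_j\chi_j$. Interpolation between the orders $0$ and $2$ bounds this norm by $CJ^{\beta-1/2}|x|$, which is Condition B.

Every exponent in $(1/3,3/7)$ therefore occurs as the exact rate in Corollary 3.2.
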